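# IMPLICIT DISPLACEMENT MATCHING: REWARD TILTS FOR FEW-STEP GENERATORS WITHOUT A FINITE-STEP RESIDUAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Displacement Matching (DM) aligns a few-step generator by adding posterior-mean displacements to its prediction heads. Its main theorem realizes a reward tilt of size $\eta$ up to $O(\eta^2)+O(\eta\varepsilon_K)$, for Lipschitz test functions and under flow-consistency and smoothness assumptions. We show that the finite-step term can reverse the sign of the reward gain on every schedule, and we remove it by changing the update. *Implicit Displacement Matching* (IDM) re-noises the generator's input and applies the resulting displacement backward, to the query of the first head. Like DM, it uses two regressions, treats the reward and the rollout as black boxes, and adds no sampling step. For every measurable sampler, including one-step models, and every measurable reward with range $R$, the population update is within $\eta^2R^2/8$ of the exponentially tilted law in max-divergence, and hence in total variation. Further regressions reduce the total variation error to any power of $\eta$. Iteration realizes a tilt of arbitrary size $\beta$ to accuracy $\varepsilon$ with $O((1+\beta R+\log(1/\varepsilon))^7)$ population regressions. None of these bounds depends on the dimension or on the number of steps.

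## 1 INTRODUCTION

Reward alignment asks a generator to reweight its output law. For a deterministic few-step sampler, the reweighting must be produced by changing a handful of prediction heads, preferably from reward values alone. Displacement Matching (Anonymous, 2026) does this by re-noising generated outputs and adding the reward-induced shift of their posterior mean to each head. For the tilt $r_\eta=1+\eta A$ of the output law $p$, Theorem 1 of that paper gives

$$\mathbb E_{p^{\rm DM}}[\varphi]=\mathbb E_{p^{r_\eta}}[\varphi]+O_\varphi(\eta^2)+O_\varphi(\eta\varepsilon_K)\tag{1}$$

for bounded Lipschitz $\varphi$, where $\varepsilon_K$ is a finite-step gap.

This guarantee leaves two problems. First, on a fixed schedule the residual $\eta\varepsilon_K$ has the same order as the intended gain. Second, the theorem needs a smooth sampler that visits the forward marginals of its own output law (P1) and follows that law's probability flow (P2\*). The update need not preserve these properties, so the theorem cannot be iterated. Its authors leave one-step models, the finite-step gap, and larger shifts to future work.

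We address both problems in the space of input noise, where the current law is exactly Gaussian whatever the sampler does. There, the posterior displacement averaged over noise levels solves a Gaussian Poisson equation. The main observation is that applying this displacement *implicitly* gives a density that lies pointwise below the unnormalized target. Since the new density has mass one, it must be close to the target. The argument uses no continuity of the reward or the sampler, so it applies again after each round.

Our contributions are:

1. We obtain (1) with no finite-step term, no (P1) or (P2\*), and no smoothness assumption. The bound holds for all bounded measurable test functions and has an explicit dimension-free constant (Theorem 1 and Corollary 1).
2. We reduce the remaining $O(\eta^2)$ error to any power of $\eta$, and prove that the iterated sampler realizes large tilts in polynomially many rounds (Theorems 2 and 3).
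3. We show that the update had to change. On every schedule, the first-order reward response of DM can be arbitrarily negative while (P1) and (P2\*) hold (Proposition 2).

Like (1), all our results concern population updates with unrestricted function classes.

## 2 METHOD

### 2.1 Deployed Sampler and Target Law

Fix the prompt and omit it from the notation. Let $\gamma=\mathcal N(0,I_d)$. A schedule consists of nonnegative pairs $(\alpha_k,\sigma_k)$ at times $t_k$, running from $(\alpha_0,\sigma_0)=(0,1)$ to $(\alpha_K,\sigma_K)=(1,0)$. We require that $\sigma_k>0$ for $k<K$ and that $\alpha_k/\sigma_k$ increases strictly. Given Borel heads $f_k:\mathbb R^d\to\mathbb R^d$, the sampler of Anonymous (2026) applies

$$F_k(x)=a_kx+b_kf_k(x),\qquad a_k=\sigma_{k+1}/\sigma_k,\qquad b_k=\alpha_{k+1}-a_k\alpha_k>0 .$$

Its rollout is $G=F_{K-1}\circ\dots\circ F_0$, and its terminal law is $p=G_\#\gamma$. Any $K\ge1$ is allowed.

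Write $\operatorname{osc}h=\sup h-\inf h$. A *tilt of size at most $\omega$* is a positive Borel function $r$ with $\operatorname{osc}\log r\le\omega<\infty$. It defines the target $p^r=rp/\mathbb E_p[r]$. We measure error by

$$\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|,\qquad D_\infty(\mu\|\nu)=\inf\{t:\mu\le e^t\nu\}.$$

The max-divergence $D_\infty$ dominates both $\mathrm{TV}(\mu,\nu)$ and $\mathrm{KL}(\mu\|\nu)$. Norms $\|\cdot\|_q$, and unlabelled expectations of functions of the input noise, refer to $\gamma$. Unless stated otherwise, $C,c>0$ are absolute constants that may change between occurrences.

### 2.2 From Terminal Tilts to Latent Displacements

Pull the tilt back to the input noise by setting

$$g=\log r\circ G-\mathbb E_p[\log r],\qquad \kappa=\log\mathbb E[e^g]=\mathrm{KL}(p\|p^r).\tag{2}$$

Then $\mathbb Eg=0$, $\|g\|_\infty\le\omega$, and $G_\#(e^{g-\kappa}\gamma)=p^r$. The construction below applies to any bounded Borel $g$ with mean zero. We call such a function a *signal*.

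Draw $Z,\epsilon\sim\gamma$ and $\vartheta\sim\mathrm{Unif}(0,\pi/2)$ independently, and put

$$\widetilde Z=Z\cos\vartheta+\epsilon\sin\vartheta,\qquad \xi=\frac{Z-\widetilde Z\cos\vartheta}{\sin\vartheta},\qquad \widehat\Delta=\frac\pi2\,g(Z)\,\xi .$$

As in DM, the target $\widehat\Delta$ is a reward-weighted posterior residual. Here the posterior mean $\widetilde Z\cos\vartheta$ is known exactly, so no denoiser is fitted. Each sample costs one rollout and one reward query. We regress $\widehat\Delta$ on $\widetilde Z$ by least squares, without revealing $\vartheta$ to the regressor.

**Lemma 1** (Latent displacement)**.** *For every signal $g$, the regression function $\mathbb E[\widehat\Delta\mid\widetilde Z=y]$ is*

$$v(y)=\int_0^{\pi/2}\mathbb E_{\xi\sim\gamma}\big[g(y\cos\vartheta+\xi\sin\vartheta)\,\xi\big]\,d\vartheta .\tag{3}$$

*It satisfies $|v|\le\frac\pi2\|g\|_\infty$ and $v=\nabla u$ for some $u\in C^1$. Its weak derivative $H=\nabla v$ is symmetric, and*

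$$y\cdot v(y)-\operatorname{tr}H(y)=g(y)\quad\text{a.e.}\tag{4}$$

*Set $\mathcal Dg=(v,H)$, with $|\mathcal Dg|^2=|v|^2+\|H\|_{\rm HS}^2$. The map $\mathcal D$ is linear, and*

$$\|\mathcal Dg\|_2=\|g\|_2,\qquad \|\mathcal Dg\|_q\le Cq^{5/2}\|g\|_\infty\quad(2\le q<\infty).\tag{5}$$

Adding a constant to $g$ does not change (3). The centering in (2) therefore need not be known.

### 2.3 The Implicit Update and Its Regression

Define

$$S(y)=y-v(y),\qquad T(z)\in\operatorname*{arg\,min}_y\Big\{\tfrac12|y-z|^2-u(y)\Big\}.$$

Because $u$ is Lipschitz, the sets of minimizers are nonempty and compact and have a closed graph. Fix any Borel selection $T$. Stationarity gives $S(T(z))=z$, that is, $T(z)=z+v(T(z))$.

The **IDM update** replaces the first head by

$$f_0^+(z)=f_0(T(z))+\frac{a_0}{b_0}\,v(T(z))\tag{6}$$

and keeps the other heads. The new first transition is $a_0z+b_0f_0^+(z)=F_0(T(z))$. The updated sampler therefore has the same $K$ steps, and its terminal law is

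$$p^+=G_\#T_\#\gamma .$$

Training does not require computing $T$. We displace the query and minimize

$$\mathcal L_m(f)=\mathbb E_{Y\sim\gamma}\Big|f\big(Y-v(Y)\big)-f_0(Y)-\frac{a_0}{b_0}v(Y)\Big|^m,\qquad m\in\{1,2\}.\tag{7}$$

One sample needs one evaluation each of $v$, $f_0$ and $f$. If $S$ is injective, (6) has zero loss. For rough rewards $S$ may fold, but the effect is smaller than every power of the tilt size.

**Proposition 1** (From regression to realization)**.** *Let $g$ be a signal with $\|g\|_\infty\le\omega\le1$, and let $f_0\in L^m(\gamma)$. Every Borel minimizer $\hat f$ of $\mathcal L_m$ belongs to $L^m(\gamma)$ and satisfies*

$$\gamma(\hat f\ne f_0^+)\le Ce^{-c\omega^{-2/5}} .$$

*The same bound holds for the total variation distance between the two terminal laws. For $m=1$ both constants are absolute. For $m=2$ the prefactor $C$ may depend on $d$.*

### 2.4 Why the Update Realizes the Tilt

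The Jacobian of $S$ is $\det(I-H)$. At every point selected by $T$, the matrix $I-H$ is positive semidefinite, so its determinant is at most $e^{-\operatorname{tr}H}$. Together with (4), this gives $T_\#\gamma\le e^g\gamma$. Appendix A proves this inequality and derives the following result.

**Theorem 1** (Residual-free realization of a tilt)**.** *Consider any dimension, any schedule with $K\ge1$, and any Borel heads.*

*(i) For every tilt $r$ of size at most $\omega$,*

$$\mathrm{TV}(p^+,p^r)\le D_\infty(p^+\|p^r)\le \mathrm{KL}(p\|p^r)\le\omega^2/8 .\tag{8}$$

*(ii) Let $r=e^{\eta A}$ with $A$ bounded and Borel. For every $\eta>0$,*

$$\eta\big(\mathbb E_{p^+}[A]-\mathbb E_p[A]\big)\ge \mathrm{KL}(p^+\|p)+\tfrac12\mathbb E|T(Z)-Z|^2 .\tag{9}$$

*The right side is positive whenever $\operatorname{Var}_p(A)>0$.*

*(iii) If also $\eta\operatorname{osc}A\le1$, then every bounded Borel $\varphi$ satisfies*

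$$\big|\mathbb E_{p^+}[\varphi]-\mathbb E_p[\varphi]-\eta\operatorname{Cov}_p(A,\varphi)\big|\le(e-2)\,\eta^2\operatorname{Var}_p(A)\operatorname{osc}\varphi .$$

*In particular, the reward gain is at least $(3-e)\,\eta\operatorname{Var}_p(A)$.*

For the linear tilt, we recover both conclusions of the DM theorem without the term $\eta\varepsilon_K$.

**Corollary 1** (Linear reward tilt)**.** *Let $A$ be Borel with $|A|\le M$, let $0<\eta\le1/(2M)$, and take $r=r_\eta=1+\eta A$. For every bounded Borel $\varphi$,*

$$\big|\mathbb E_{p^+}[\varphi]-\mathbb E_{p^{r_\eta}}[\varphi]\big|\le\eta^2M^2\operatorname{osc}\varphi,\qquad \big|\mathbb E_{p^+}[A]-\mathbb E_p[A]-\eta\operatorname{Var}_p(A)\big|\le4\eta^2M^3 .$$

### 2.5 Higher-Order Corrections and Large Tilts

The error in Theorem 1 can be fed back into the signal. For $w=(v,H)$ with $H$ symmetric and $|w|\le1/2$, define

$$Q(w)=\tfrac12|v|^2-\log\det(I-H)-\operatorname{tr}H .$$

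For $0<\omega\le1/16$, let $Q_\omega$ be $Q$ composed with the projection onto the ball $\{|w|\le\sqrt\omega\}$. Starting from the signal (2), set

$$g_0=g,\qquad g_{j+1}=g+Q_\omega(\mathcal Dg_j)-\mathbb E\,Q_\omega(\mathcal Dg_j).\tag{10}$$

Each correction is one more regression of the kind in Lemma 1. It uses the Jacobian of the previous auxiliary field, but no derivative of the reward or the rollout. Let $p^{+,J}$ be the terminal law when (6) is built from $g_J$.

**Theorem 2** (Realization to every order)**.** *For any Borel sampler, any tilt of size at most $\omega\le1/16$, and any $J\ge0$,*

$$\mathrm{TV}(p^{+,J},p^r)\le C\omega^2(4\omega)^{J/2}+Ce^{-c\omega^{-1/5}} .$$

*Thus $J=2s-4$ corrections give error at most $C_s\omega^s$ for each integer $s\ge2$, with $C_s$ depending only on $s$.*

An updated sampler is again a Borel sampler, so the updates can be repeated.

**Theorem 3** (Large tilts)**.** *Let $A$ be bounded and Borel, let $\beta>0$, and put $B=\max\{1,\beta\operatorname{osc}A\}$ and $\pi_\beta\propto e^{\beta A}p$. Starting from $p_0=p$, run $n$ rounds with the tilt $e^{\beta A/n}$, and call the deployed laws $p_1,\dots,p_n$. There is an absolute constant $C_1$ with the following properties.*

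*(i) With the update (6), the mean reward is nondecreasing. If $n\ge C_1B^7$, then*

$$D_\infty(p_n\|\pi_\beta)\le C_1B^7/n .$$

*(ii) Let $\varepsilon\in(0,1)$ and $B_\varepsilon=B+\log(1/\varepsilon)$. With $n=\lceil C_1B_\varepsilon^6\rceil$ rounds and $J=\lceil C_1B_\varepsilon\rceil$ corrections per round,*

$$\mathrm{TV}(p_n,\pi_\beta)\le\varepsilon .$$

*If $f_0\in L^1(\gamma)$, part (ii) also holds when each new head is taken to be a minimizer of $\mathcal L_1$.*

Anonymous (2026, Theorem 2) proves concentration on high rewards for an ideal chain in which every tilt is assumed exact. Part (i) gives such a statement for the deployed chain. If $n\ge C_1B^7$, $s<s'$ and $p(A\ge s')>0$, then $p_n\le e\,\pi_\beta$, and so

$$p_n(A\le s)\le e^{1-\beta(s'-s)}\,\frac{p(A\le s)}{p(A\ge s')} .$$

## 3 ANALYTIC RESPONSE DIAGNOSTICS

### 3.1 The Residual of DM Can Reverse the Gain

A sharper analysis of the original update could not give Corollary 1.

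**Proposition 2** (Negative response on every schedule)**.** *Fix any schedule and any $M>0$. In dimension one there are a mixture $p$ of two Gaussians, a sampler for $p$ satisfying (P1) and (P2\*), and a smooth Lipschitz reward with $|A|\le1$, such that the exact DM update for $r_\eta=1+\eta A$ obeys*

$$\frac{d}{d\eta}\Big|_{\eta=0}\mathbb E_{p^{\rm DM}}[A]\le-M .$$

The proof is in Appendix C. This is consistent with (1), whose constants depend on the instance. On the same instance, IDM has slope exactly $\operatorname{Var}_p(A)>0$.

### 3.2 Sharpness of the Uncorrected Bound

Take $d=K=1$, $G(z)=z$, and $g=\eta\operatorname{sign}$ with $0<\eta<1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The bounded solution of (4) is

$$v(y)=\eta\,\Phi(-|y|)/\phi(y).$$

The Mills ratio bounds give $0\le|y|v(y)\le\eta$, and $|y|v(y)\to\eta$ at infinity. By (4), $|v'|\le\eta<1$, so $S$ is a bijection. Also $v,v'\to0$ at infinity.

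The density of $p^+$ relative to $p^r$ is $e^{\kappa-v^2/2}(1-v')e^{v'}$, which tends to $e^\kappa$. Hence

$$D_\infty(p^+\|p^r)=\mathrm{KL}(p\|p^r)=\log\cosh\eta .$$

The middle inequality in (8) is therefore attained. Since $\omega=2\eta$, letting $\eta\to0$ shows that $1/8$ is the best constant in the max-divergence bound for this update.

## 4 RELATED WORK

**Forward-process and few-step alignment.** DiffusionNFT (Zheng et al., 2025) learns from re-noised, scored samples. Tilt Matching (Potaptchik et al., 2025) identifies the response of a flow velocity with a conditional covariance, and DM transfers such a covariance to few-step heads. Our estimator follows their pattern. Backward Drifting (Yoon et al., 2026) already uses an implicit step for one-step generators, and proves an output-space inequality of the form (9) for every step size. Its step solves an unbalanced optimal transport problem, whose solution is assumed to be induced by a map, and its stated guarantees are monotonicity and a fixed-point property. IDM needs no transport solver and also bounds the distance to the prescribed tilt.

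**Noise-space alignment.** The reduction of an output tilt to a tilt of the input noise is known. Venkatraman et al. (2025) sample the tilted noise with an auxiliary diffusion, Eyring et al. (2025) learn a noise map from reward gradients, and Shin et al. (2026) train a noise flow from black-box rewards by forward noising. An auxiliary flow can represent the tilt exactly, at the price of an extra integration during sampling. Our results bound the error of a single displacement that is absorbed into an existing head.

**Transport by elliptic equations.** Producing a change of density from a Poisson equation goes back to Moser (1965). Related samplers and constructions include those of Maurais & Marzouk (2024), Chandramoorthy et al. (2023), and Chaintron & Picco (2026). Formula (3) is the classical semigroup solution of the Gaussian Stein equation. Bounding a Jacobian on a contact set is the Alexandrov–Bakelman–Pucci method, used for geometric inequalities by Cabré and by Brendle (see Brendle, 2026). The Gaussian Jacobian and its mean-one identity are standard (Üstünel, 2010), and (10) is a truncated Picard iteration for the Gaussian Monge–Ampère equation. Our contribution is the update built from these tools and its dimension-free error bounds for merely measurable data.

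## 5 CONCLUSION

Applying a latent posterior displacement implicitly removes the finite-step residual from the DM guarantee, together with its structural assumptions. The resulting analysis covers one-step models, discontinuous rewards, errors of arbitrary order, and large tilts. It counts exact population regressions and requires a sufficiently expressive first head. We do not bound finite-sample or optimization error, we report no experiments, and the exponents in Proposition 1 and Theorems 2 and 3 are not claimed to be optimal.

## A CONTACT DENSITY AND PROOFS FOR ONE UPDATE

### A.1 Setting and cited results

Let $\mathsf L=y\cdot\nabla-\Delta$, and let

$$P_sh(y)=\mathbb E_{\xi\sim\gamma}\,h\big(e^{-s}y+\sqrt{1-e^{-2s}}\,\xi\big)$$

be the Ornstein–Uhlenbeck semigroup $e^{-s\mathsf L}$. It contracts every $L^q(\gamma)$. The operator $\mathsf L$ multiplies Hermite polynomials of degree $n$ by $n$, and $\partial_i\mathsf L=(\mathsf L+1)\partial_i$. Negative powers of $\mathsf L$ are set to zero on constants. We use two further published results.

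**(F1) Gaussian Riesz transform** (Arcozzi, 1998; Dragičević & Volberg, 2006). There is an absolute constant $C_0$ such that $\|\nabla\mathsf L^{-1/2}h\|_q\le C_0q\|h\|_q$ for all $d$, all $2\le q<\infty$, and all scalar $h\in L^q(\gamma)$.

**(F2) Sobolev area formula** (Marcus & Mizel, 1973; Evans & Gariepy, 1992, §6.2). A continuous map $S\in W^{1,q}_{\rm loc}(\mathbb R^d;\mathbb R^d)$ with $q>d$ is differentiable almost everywhere, with derivative equal to its weak derivative. For Borel $h\ge0$,

$$\int h(y)\,|\det\nabla S(y)|\,dy=\int\sum_{y\in S^{-1}(z)}h(y)\,dz .$$

### A.2 Proof of Lemma 1

**Conditional mean.** We have $\xi=Z\sin\vartheta-\epsilon\cos\vartheta$. By orthogonal invariance, $\widetilde Z,\xi,\vartheta$ are independent and $\widetilde Z,\xi\sim\gamma$. Moreover, $Z=\widetilde Z\cos\vartheta+\xi\sin\vartheta$. This proves (3).

**Potential.** Put $e^{-s}=\cos\vartheta$, so that $ds=\tan\vartheta\,d\vartheta$. Differentiating the Gaussian kernel gives

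$$\nabla P_sg(y)=\cot\vartheta\;\mathbb E[g(y\cos\vartheta+\xi\sin\vartheta)\xi],\qquad|\nabla P_sg|\le\|g\|_\infty\cot\vartheta .$$

Since $P_sg$ has mean zero, also $|P_sg(y)|\le\|g\|_\infty\cot\vartheta\;\mathbb E|y-Z|$. By dominated convergence, $u=\int_0^\infty P_sg\,ds=\mathsf L^{-1}g$ is $C^1$, with $\nabla u=v$ and $|v|\le\frac\pi2\|g\|_\infty$.

**The $L^2$ identity.** The degree-$n$ Hermite component $u_n$ of $u$ satisfies

$$\|\nabla u_n\|_2^2=n\|u_n\|_2^2,\qquad\|\nabla^2u_n\|_2^2=n(n-1)\|u_n\|_2^2 .$$

By orthogonality, $u\in W^{2,2}(\gamma)$ and $\|\mathcal Dg\|_2^2=\sum_nn^2\|u_n\|_2^2=\|g\|_2^2$. The equation $\mathsf Lu=g$ then holds almost everywhere, which is (4).

**The $L^q$ bound.** Let $W=\nabla\mathsf L^{-1/2}g$, so $\|W\|_q\le C_0q\|g\|_\infty$. The commutation rule gives $v=(\mathsf L+1)^{-1/2}W$. Consider

$$\mathsf R=\nabla(\mathsf L+1)^{-1/2}=\nabla\mathsf L^{-1/2}\big(I-(\mathsf L+1)^{-1}\big)^{1/2}.$$

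The resolvent $(\mathsf L+1)^{-1}=\int_0^\infty e^{-s}P_s\,ds$ contracts $L^q$, and the Taylor coefficients of $\sqrt{1-x}$ have absolute sum $2$. Hence $\|\mathsf Rh\|_q\le2C_0q\|h\|_q$ for scalar $h$.

We pass to the matrix $H$ by the usual Gaussian randomization. For each $\zeta\in\mathbb R^d$ we have $H\zeta=\mathsf R(\zeta\cdot W)$. For $\zeta\sim\gamma$, Jensen's inequality gives $\|H\|_{\rm HS}^q\le\mathbb E_\zeta|H\zeta|^q$. Since $\mathbb E|\zeta_1|^q\le q^{q/2}$,

$$\mathbb E\|H\|_{\rm HS}^q\le(2C_0q)^q\,\mathbb E_\zeta\|\zeta\cdot W\|_q^q\le(2C_0q)^q\,q^{q/2}\,\|W\|_q^q .$$

Together with the bound on $|v|$, this proves (5). □

### A.3 The density on the contact set

Let $\Gamma=T(\mathbb R^d)=\{y:T(S(y))=y\}$. This set is Borel, and each $z$ has exactly one $S$-preimage in it, namely $T(z)$. Write $\lambda_1,\dots,\lambda_d$ for the eigenvalues of $H$. By (4), almost everywhere,

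$$\Lambda:=\det(I-H)\,e^{y\cdot v-|v|^2/2}=e^{g-|v|^2/2}\prod_{i=1}^d(1-\lambda_i)e^{\lambda_i}.\tag{11}$$

**Lemma 2** (Contact density)**.** *For every signal $g$, $T_\#\gamma=\rho\gamma$ with $\rho=\mathbf 1_\Gamma\Lambda$, and $0\le\rho\le e^{g-|v|^2/2}$ almost everywhere.*

*Proof.* By Lemma 1, $S$ satisfies the hypotheses of (F2). Each $y\in\Gamma$ minimizes $\frac12|\cdot-S(y)|^2-u$, whose gradient is $S(\cdot)-S(y)$. If $S$ is differentiable at $y$, the second-order condition for a minimum applies. Thus $I-H\succeq0$ almost everywhere on $\Gamma$. Since $0\le(1-\lambda)e^\lambda\le1$ for $\lambda\le1$, equation (11) gives the stated bounds.

Let $\phi$ be the density of $\gamma$, and let $E$ be Borel. Apply (F2) with $h=\mathbf 1_{E\cap\Gamma}\cdot(\phi\circ S)$. Because $\phi(S(y))=\phi(y)e^{y\cdot v-|v|^2/2}$, we obtain

$$\int_{E\cap\Gamma}\Lambda\,d\gamma=\int\mathbf 1_E(T(z))\,\phi(z)\,dz=T_\#\gamma(E).\qquad\square$$

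### A.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* (i) Lemma 2 gives $T_\#\gamma\le e^\kappa\cdot e^{g-\kappa}\gamma$. Pushing forward by $G$ yields $p^+\le e^\kappa p^r$. Since $g$ is centered and takes values in an interval of length $\omega$, Hoeffding's lemma gives $\kappa\le\omega^2/8$.

(ii) Here $g=\eta(A\circ G-\mathbb E_p[A])$. Integrate $\log\rho+|v|^2/2\le g$ against $\rho\gamma$, and use $v(T(z))=T(z)-z$. This gives

$$\mathrm{KL}(T_\#\gamma\|\gamma)+\tfrac12\mathbb E|T(Z)-Z|^2\le\eta\big(\mathbb E_{p^+}[A]-\mathbb E_p[A]\big).$$

Data processing under $G$ proves (9). If $T(Z)=Z$ almost surely, then $v=0$. By (4), $g=0$ almost everywhere, so $\operatorname{Var}_p(A)=0$.

(iii) Write $\rho=1+g+h_1-h_2$, where

$$h_1=e^g-1-g\ge0,\qquad h_2=e^g-\rho\ge0 .$$

Since $\mathbb E\rho=1$ and $\mathbb Eg=0$, we have $\mathbb Eh_1=\mathbb Eh_2$. Since $|g|\le1$, we have $h_1\le(e-2)g^2$. The quantity to be bounded is

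$$\big|\mathbb E[(\varphi\circ G)(h_1-h_2)]\big|\le\operatorname{osc}\varphi\;\mathbb Eh_1\le(e-2)\,\eta^2\operatorname{Var}_p(A)\operatorname{osc}\varphi .$$

Taking $\varphi=A$ gives the last claim. □

*Proof of Corollary 1.* We have $\operatorname{osc}\log r_\eta\le2\operatorname{artanh}(\eta M)\le2.2\,\eta M$. By (8), $\mathrm{TV}(p^+,p^{r_\eta})\le\eta^2M^2$, which is the first claim. Next,

$$\mathbb E_{p^{r_\eta}}[A]-\mathbb E_p[A]=\frac{\eta\operatorname{Var}_p(A)}{1+\eta\,\mathbb E_p[A]} ,$$

and this differs from $\eta\operatorname{Var}_p(A)$ by at most $2\eta^2M^3$. The first claim with $\varphi=A$ contributes another $2\eta^2M^3$. □

### A.5 The contact set is almost everything

The remaining results need a lower bound on $\rho$ outside a very small set. We use the following conversion from moments to probabilities. Suppose that $\|X\|_k\le C_2k^{5/2}\tau$ and $\gamma(E)\le29\,\mathbb E|X|^k$ for all integers $k\ge2$, where $C_2$ is absolute. Then

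$$\gamma(E)\le Ce^{-c\tau^{-2/5}}.\tag{12}$$

Indeed, let $k=\lfloor(eC_2\tau)^{-2/5}\rfloor$. If $k\ge2$, then $\gamma(E)\le29e^{-k}$. Otherwise $\tau$ is bounded below, and $\gamma(E)\le1$ suffices.

**Lemma 3** (Defect bound)**.** *Let $g$ be a signal with $\|g\|_\infty\le\omega\le1$, and put $\ell=1-\rho e^{-g}\in[0,1]$. Then*

$$\gamma(\Gamma^c)\le Ce^{-c\omega^{-2/5}},\qquad\|\ell\|_q\le Cq^5\omega^2\quad\text{for all integers }q\ge1 .$$

*Proof.* Set

$$N=(g^2+|\mathcal Dg|^2)^{1/2},\qquad\Omega=\{N\le1/2\},\qquad m_k=\mathbb E(2N)^k .$$

For $k\ge2$, (5) gives $m_k^{1/k}\le Ck^{5/2}\omega$. Markov's inequality gives $\gamma(\Omega^c)\le m_k$.

**Step 1: the signed Jacobian has mean one.** For $s\in\mathbb C$, define

$$\Lambda_s=\det(I-sH)\,e^{s\,y\cdot v-s^2|v|^2/2}=\sum_{j\ge0}s^j\Lambda^{(j)} .$$

We claim that $\mathbb E\Lambda_s=1$. First replace $v$ by $P_tv$, which is smooth and bounded with bounded derivative. For small real $s$, the map $y\mapsto y-sP_tv(y)$ is an orientation-preserving diffeomorphism, and the claim is the change-of-variables formula. The expectation is entire in $s$, so the claim holds for all $s$.

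Now let $t\downarrow0$. Then $P_tv\to v$ pointwise and boundedly, and $\nabla P_tv=e^{-t}P_tH\to H$ in $L^{2d}(\gamma)$. The determinant and the exponential each converge in $L^2(\gamma)$, which proves the claim.

For $|s|\le1$ we have the integrable bound

$$|\Lambda_s|\le(1+\|H\|_{\rm HS})^d\,e^{2|y|+2}.\tag{13}$$

Cauchy's formula and Fubini's theorem therefore give $\mathbb E\Lambda^{(j)}=0$ for $j\ge1$. Since $\Lambda^{(0)}=1$, the partial sum $\Sigma_k=\sum_{j<k}\Lambda^{(j)}$ has mean one.

**Step 2: dimension-free coefficient bounds.** For $\zeta\in\mathbb C$, we have $|1-\zeta|^2\le e^{-2\operatorname{Re}\zeta+|\zeta|^2}$, and hence $|(1-\zeta)e^\zeta|\le e^{|\zeta|^2/2}$. Using (4) as in (11),

$$|\Lambda_s|=\Big|e^{sg-s^2|v|^2/2}\prod_i(1-s\lambda_i)e^{s\lambda_i}\Big|\le e^{|s|N+|s|^2N^2/2}.$$

Cauchy's estimate on $|s|=1/N$ gives $|\Lambda^{(j)}|\le5N^j$. This also holds where $N=0$, since there $\Lambda_s\equiv1$.

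On $\Omega$, summing the tail gives $|\Lambda-\Sigma_k|\le10N^k$. Off $\Omega$, we have $2N>1$, so

$$|\Sigma_k|\le5\sum_{j<k}2^{-j}(2N)^j\le10(2N)^k .$$

Thus $|\mathbf 1_\Omega\Lambda-\Sigma_k|\le10(2N)^k$ almost everywhere, and

$$\int_\Omega\Lambda\,d\gamma\le1+10m_k .$$

**Step 3: comparison of masses.** By Lemma 2, $\int_\Gamma\Lambda\,d\gamma=1$ and $\Lambda\le e$ on $\Gamma$. Hence $\int_{\Omega\cap\Gamma}\Lambda\,d\gamma\ge1-em_k$. Subtracting this from the previous display,

$$\int_{\Omega\setminus\Gamma}\Lambda\,d\gamma\le13m_k .$$

For $|\lambda|\le1/2$ we have $\log(1-\lambda)+\lambda\ge-\lambda^2$. So (11) gives $\Lambda\ge e^{g-N^2}\ge e^{-3/4}$ on $\Omega$. Therefore $\gamma(\Omega\setminus\Gamma)\le28m_k$, and

$$\gamma\big((\Omega\cap\Gamma)^c\big)\le29m_k .$$

The first assertion follows from (12).

On $\Omega\cap\Gamma$ we have $\ell\le1-e^{-N^2}\le N^2$, and elsewhere $\ell\le1$. Taking $k=2q$ gives $\mathbb E\ell^q\le30m_{2q}$, which proves the second assertion. □

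### A.6 Proof of Proposition 1

Let $\mu=S_\#\gamma$ be the query law, and let $\chi(z)=\mathbb P(Y\notin\Gamma\mid S(Y)=z)$. Since $S\circ T$ is the identity and $\rho\le e\mathbf 1_\Gamma$,

$$\gamma=S_\#(\rho\gamma)\le e\,(1-\chi)\,\mu .\tag{14}$$

The target in (7) is in $L^m$, so a minimizer has finite loss and lies in $L^m(\mu)$. By (14), it lies in $L^m(\gamma)$. On the event $\{Y\in\Gamma,\ S(Y)=z\}$ we have $Y=T(z)$, and the target equals $f_0^+(z)$.

**Case $m=1$.** By the triangle inequality, the conditional risk of a prediction $x$ at $z$ exceeds that of $f_0^+(z)$ by at least

$$(1-2\chi(z))\,|x-f_0^+(z)| .$$

Thus $\hat f=f_0^+$ on $\{\chi<1/2\}$, $\mu$-almost everywhere. Otherwise, replacing $\hat f$ by $f_0^+$ on that set would lower the loss. By (14),

$$\gamma(\hat f\ne f_0^+)\le e\int_{\{\chi\ge1/2\}}(1-\chi)\,d\mu\le e\int\chi\,d\mu=e\,\gamma(\Gamma^c).$$

**Case $m=2$.** A query outside $S(\Gamma^c)$ has only the preimage $T(z)$, so $\hat f=f_0^+$ for $\mu$-almost every such query. By (14), (F2) and the Cauchy–Schwarz inequality,

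$$\gamma(\hat f\ne f_0^+)\le\gamma(S(\Gamma^c))\le\int_{\Gamma^c}|\Lambda|\,d\gamma\le\|\Lambda\|_2\,\gamma(\Gamma^c)^{1/2}.$$

By (13) and (5), $\|\Lambda\|_2$ is bounded in terms of $d$ alone.

Lemma 3 completes both cases. Running the two samplers on the same input noise gives the total variation bound. □

## B CORRECTED AND ITERATED TILTS

### B.1 Proof of Theorem 2

**Step 1: the corrections contract.** For $|w|\le1/2$, we have $0\le Q(w)\le|w|^2$ and

$$\nabla Q(w)=\big(v,\;H(I-H)^{-1}\big),\qquad|\nabla Q(w)|\le2|w| .$$

Projection onto a ball is 1-Lipschitz. Hence $Q_\omega$ is $2\sqrt\omega$-Lipschitz, and $0\le Q_\omega(w)\le\min\{\omega,|w|^2\}$. In particular, every $g_j$ is a signal with $\|g_j\|_\infty\le2\omega$.

Centering contracts $L^2$, and $\mathcal D$ is a linear $L^2$ isometry. By (10) and (5),

$$\|g_1-g_0\|_2\le\|\mathcal Dg\|_4^2\le C\omega^2,\qquad\|g_{j+1}-g_j\|_2\le2\sqrt\omega\,\|g_j-g_{j-1}\|_2 .$$

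Therefore

$$\|g_{J+1}-g_J\|_2\le C\omega^2(4\omega)^{J/2}.\tag{15}$$

**Step 2: the corrected density.** Let $\Gamma_J$ and $\rho_J$ be the contact set and density for the signal $g_J$. Put

$$E_J=\Gamma_J\cap\{|\mathcal Dg_J|\le\sqrt\omega\},\qquad\kappa_J=\mathbb E\,Q_\omega(\mathcal Dg_J)\in[0,\omega].$$

Apply Lemma 3 to $g_J$. Apply also (12) with $X=|\mathcal Dg_J|/\sqrt\omega$ and $\tau=\sqrt\omega$, using (5) and Markov's inequality. Together they give

$$\gamma(E_J^c)\le Ce^{-c\omega^{-1/5}}.\tag{16}$$

On $E_J$ the projection is inactive, so (11) and (10) give

$$\log\rho_J=g_J-Q_\omega(\mathcal Dg_J)=g-\kappa_J+(g_J-g_{J+1}).$$

Both $\rho_J$ and $e^{g-\kappa_J}$ lie in $[0,e]$ almost everywhere. Consequently,

$$\|\rho_J-e^{g-\kappa_J}\|_1\le e\,\|g_{J+1}-g_J\|_2+e\,\gamma(E_J^c).\tag{17}$$

**Step 3: normalization.** Since $\rho_J$ and $e^{g-\kappa}$ have mean one,

$$\|e^{g-\kappa_J}-e^{g-\kappa}\|_1=|\mathbb Ee^{g-\kappa_J}-1|\le\|\rho_J-e^{g-\kappa_J}\|_1 .$$

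Thus $\mathrm{TV}(\rho_J\gamma,e^{g-\kappa}\gamma)$ is at most the left side of (17). Pushing forward by $G$ and using (15) and (16) proves the theorem. □

### B.2 Proof of Theorem 3

Put $\eta=\beta/n$, $r=e^{\eta A}$ and $\omega=B/n$. Every round has tilt size at most $\omega$. Define the probability measures

$$\nu_j\propto e^{(\beta-j\eta)A}\,p_j,\qquad0\le j\le n .$$

Then $\nu_0=\pi_\beta$, $\nu_n=p_n$, and $\nu_j\le e^Bp_j$.

**Part (i).** Monotonicity is Theorem 1(ii). Let $G_j$ be the rollout after $j$ rounds. Let $\ell_j$ be the defect of Lemma 3 for the next update, and set

$$\bar\ell_j(x)=\mathbb E[\ell_j(Z)\mid G_j(Z)=x]\in[0,1].$$

Pushing $\rho=e^g(1-\ell_j)$ forward by $G_j$ shows that $p_{j+1}\propto e^{\eta A}(1-\bar\ell_j)\,p_j$. Hence

$$\nu_{j+1}=\frac{1-\bar\ell_j}{1-\delta_j}\,\nu_j,\qquad\delta_j=\mathbb E_{\nu_j}[\bar\ell_j].$$

Take $q=\lceil B\rceil$. Jensen's inequality, the bound $\nu_j\le e^Bp_j$, and Lemma 3 give

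$$\delta_j\le\big(\mathbb E_{\nu_j}[\bar\ell_j^{\,q}]\big)^{1/q}\le e^{B/q}\|\ell_j\|_q\le CB^7/n^2 .$$

For $n\ge C_1B^7$ with $C_1$ large, this is at most $1/2$. Then $\nu_{j+1}\le e^{2\delta_j}\nu_j$. Multiplying over the $n$ rounds gives $p_n\le e^{2CB^7/n}\pi_\beta$, as required.

**Part (ii).** Here $\omega\le1/(C_1B_\varepsilon^5)$, which is at most $1/16$ for $C_1\ge16$. Theorem 2 gives

$$\mathrm{TV}(p_{j+1},p_j^r)\le\delta:=C\,2^{-J}+Ce^{-cC_1^{1/5}B_\varepsilon}.$$

For heads that minimize $\mathcal L_1$, Proposition 1 applied to $g_J$ adds an error that is absorbed by the second term. It also keeps the first head in $L^1(\gamma)$ from round to round.

For probability measures $\mu,\mu'$ and a weight $1\le h\le e^B$, the total variation norm satisfies

$$\Big\|\frac{h\mu}{\mu(h)}-\frac{h\mu'}{\mu'(h)}\Big\|\le\frac{\|h(\mu-\mu')\|+|\mu(h)-\mu'(h)|}{\mu(h)}\le2e^B\|\mu-\mu'\| .$$

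The measures $\nu_{j+1}$ and $\nu_j$ are the tilts of $p_{j+1}$ and $p_j^r$ by the same weight $h=e^{(\beta-(j+1)\eta)(A-\inf A)}$. Summing over the rounds,

$$\mathrm{TV}(p_n,\pi_\beta)\le2ne^B\delta=\varepsilon\cdot2ne^{B_\varepsilon}\delta .$$

Finally, $n\le2C_1B_\varepsilon^6$ and $J\ge C_1B_\varepsilon$. For a large absolute $C_1$, it follows that $2ne^{B_\varepsilon}\delta\le1$ for all $B_\varepsilon\ge1$. □

## C PROOF OF PROPOSITION 2

In this appendix, $C$ and $c$ depend only on the schedule.

**The sampler.** For $0<\varsigma\le1/2$, let

$$X\sim p=\tfrac12\mathcal N(0,1)+\tfrac12\mathcal N(0,\varsigma^2).$$

Write $p_{t_k}$ and $\Phi_k$ for the density and distribution function of $X_{t_k}=\alpha_kX+\sigma_k\epsilon$. In dimension one, a probability-flow map is increasing and transports the marginals. It is therefore

$$F_k=\Phi_{k+1}^{-1}\circ\Phi_k,\qquad F_k'(y)=\frac{p_{t_k}(y)}{p_{t_{k+1}}(F_k(y))}.$$

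Choose the heads that produce these smooth transitions. Then (P1) and (P2\*) hold. The trajectory ending at $x$ visits $x_k(x)=\Phi_k^{-1}(\Phi_K(x))$.

**The response kernel.** Let $A$ be smooth, with $|A|\le1$ and $A'$ compactly supported. The exact DM update adds to $f_k$ the shift of the posterior mean under $r_\eta$, namely

$$\Delta_k^\eta(y)=\frac{\eta\operatorname{Cov}(A(X),X\mid X_{t_k}=y)}{1+\eta\,\mathbb E[A(X)\mid X_{t_k}=y]} .$$

This is smooth in $(\eta,y)$ for $|\eta|\le1/2$. For fixed $\varsigma$ it is also bounded, because the posterior variance is bounded. Indeed, for $k=0$ the posterior is $p$. For $k>0$ it is a mixture of two Gaussians with variances at most one and means linear in $y$, and the weight of the narrow component has Gaussian decay in $y$.

Each $F_k$ is a homeomorphism of $\mathbb R$. So the input noises whose perturbed output lies in $\operatorname{supp}A'$ for some $|\eta|\le1/2$ form a bounded set. We may therefore differentiate the mean reward under the expectation.

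By the chain rule, the derivative at $\eta=0$ of the output, along the trajectory ending at $x$, is

$$\sum_{k<K}b_k\,\frac{p_{t_{k+1}}(x_{k+1}(x))}{p(x)}\,\operatorname{Cov}\big(A(X),X\mid X_{t_k}=x_k(x)\big).$$

Put $\psi_k(y,x')=\operatorname{Cov}(\mathbf 1_{X>x'},X\mid X_{t_k}=y)$. It is nonnegative, since both arguments of the covariance are nondecreasing in $X$. Using $A(X)=A(-\infty)+\int A'(x')\mathbf 1_{X>x'}\,dx'$, we obtain

$$\frac{d}{d\eta}\Big|_{0}\mathbb E_{p^{\rm DM}}[A]=\iint A'(x)A'(x')\,\mathcal K(x,x')\,dx\,dx',\tag{18}$$

where

$$\mathcal K(x,x')=\sum_{k<K}b_k\,p_{t_{k+1}}(x_{k+1}(x))\,\psi_k(x_k(x),x').$$

This kernel is continuous and nonnegative.

**Bounds uniform in $\varsigma$.** By symmetry, $x_k(0)=0$. Since $1/2\le\Phi_K(1)\le0.93$ and $\mathbb EX_{t_k}^2\le C$, Chebyshev's inequality gives $0\le x_k(1)\le C$.

For $k<K$, the Gaussian likelihood is at most $C$, so $p_{t_k}\le C$. The wide component gives $p_{t_k}\ge c$ at $x_k(0)$ and $x_k(1)$. At these two points the posterior second moment is therefore at most $C$, and so is $\psi_k$.

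The posterior mean at $y=0$ vanishes. Keeping only the wide component in Bayes' formula,

$$\psi_{K-1}(0,1)=\mathbb E[X\mathbf 1_{X>1}\mid X_{t_{K-1}}=0]\ge c .$$

Finally, $p(1)\le C$ and $c/\varsigma\le p(0)\le C/\varsigma$. The term $k=K-1$ of $\mathcal K(x,x')$ contains the factor $p(x)$. Hence, for fixed constants $0<c_*\le C_*$ depending only on the schedule,

$$\mathcal K(1,1)\le C_*,\qquad\mathcal K(0,0)\le C_*/\varsigma,\qquad\mathcal K(0,1)\ge c_*/\varsigma,\qquad\mathcal K(1,0)\ge0 .$$

**The reward.** Let $\lambda=c_*/(2C_*)$. Take $A$ to be the convolution of $\mathbf 1_{x>1}-\lambda\mathbf 1_{x>0}$ with a smooth, compactly supported probability density. Then $|A|\le1$, and $A'$ is smooth with compact support. As the support of the density shrinks to zero, (18) converges to

$$\mathcal K(1,1)-\lambda\big(\mathcal K(0,1)+\mathcal K(1,0)\big)+\lambda^2\mathcal K(0,0)\le C_*-\frac{c_*^2}{4C_*\varsigma}.$$

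Choose $\varsigma$ so that the right side is below $-M-1$, and then choose the density sufficiently narrow. □
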